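# Exact Recovery of Chaotic Signals Under Additive Noise Up to the Rényi Capacity

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study when a bounded, deterministic, chaotic signal can be recovered with vanishing error per sample from observations in Gaussian noise. The signals are smooth functions of an expanding torus map that drives $k$ phase variables. For every $k$ and every noise level, we determine the supremum of the entropies at which the orbit can be recovered. For $k\ge3$ it is the Rényi capacity of order $k/(k+2)$ of the amplitude-constrained Gaussian channel, and for $k\le2$ it is zero. Above this value, every such system forces an error linear in the data length $n$. Below it, we construct real-analytic systems for which least squares has total error $O(\ln n)$. In particular, analytic finite-dimensional chaos can be recovered at entropies arbitrarily close to the Shannon capacity. A randomized estimator that does not know the system recovers the signal up to the same threshold.**

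***Index Terms*—Chaotic signals, additive noise, denoising, Rényi capacity, competitive estimation.**

## I. Introduction

A bounded deterministic signal $x[t]$ is observed as $Y[t]=x[t]+N[t]$, where the noise is i.i.d. Yilmaz and Kozat [1] showed how to predict such a signal as well as the best piecewise affine function of its noisy past on a context tree. Their premise is that the clean samples are never available, and their test signal is chaotic. We ask when this premise is forced. A chaotic signal obeys an exact recursion, so enough noisy samples might reveal it completely. How much chaos is compatible with this at a given noise level?

Lalley [2] and Lalley and Nobel [3] proved that sufficiently small bounded noise can be removed from expansive systems. They also proved that Gaussian noise of any variance cannot be removed from uniformly hyperbolic systems. The obstruction is a pair of orbits that separate briefly and then merge; see [4] for a survey. Chaotic maps have been studied as codes [5], and Hen and Merhav [6] used channel capacity to obtain necessary conditions on the signal-to-noise ratio in terms of the Lyapunov exponent. If the signal may be an arbitrary measurable function of the source, Kieffer's zero-error stationary codes [7] reach the Shannon capacity. These results do not determine the threshold for smooth signals.

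We determine it for expanding torus maps that drive $k$ phases. A phase accumulates its input and neither expands nor contracts, so it retains a trace of every past estimation error. The answer is a Rényi capacity whose order depends only on $k$.

The order can be understood as follows. Observing $T$ further samples locates each phase to within $T^{-1/2}$, which separates about $T^{k/2}$ candidate pasts. During the same time, a rare noise burst creates about $T^{1/\rho}$ candidates, where $\rho$ is the Pareto exponent familiar from sequential decoding [8], [9]. The two effects balance at $\rho=2/k$.

Our construction combines Gallager's random coding bound [10], the fractional moment method for pinning models [11], and a nondegeneracy condition in the spirit of [12]. The converse uses Arıkan's guessing inequality [9]. For $k\le2$ it uses an energy–entropy count of dipoles, an idea that goes back to [13].

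Section II describes the model, states the results and proves them. Section III evaluates the threshold in strong noise and concludes.

## II. Model Description and Results

Let $\mathbb T=\mathbb R/\mathbb Z$. We write $|\cdot|$ for the maximum norm and the distance to zero that it induces on a torus, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_1$ for the sum of absolute values. A *system with $k$ phases* has state $z[t]=(\theta[t],s[t])\in\mathbb T^d\times\mathbb T^k$ and satisfies

$$\theta[t+1]=b\,\theta[t],\qquad s[t+1]=s[t]+\tau(\theta[t]),\qquad x[t]=\Phi(z[t]).\tag{1}$$

Here $b\ge2$ and $d,p\ge1$ are integers, $\tau:\mathbb T^d\to\mathbb T^k$ is Lipschitz, and $\Phi:\mathbb T^{d+k}\to[-1,1]^p$ is $C^2$. The initial state is uniform.

The map preserves volume. It has $d$ Lyapunov exponents equal to $\ln b$ and $k$ equal to zero. Each step emits $p$ scalar samples, so the entropy per sample is

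$$h=\frac{d\ln b}{p}.$$

The noise $N[t]$ is i.i.d. $\mathcal N(0,\sigma^2I_p)$ and independent of the state. Define

$$\mathcal E_n=\inf\ \mathbb E\sum_{t=1}^n|\hat z[t]-z[t]|^2,$$

where the infimum is over all estimators that know the system and observe $Y[1],\dots,Y[n]$.

Let $W(y|x)$ be the $\mathcal N(x,\sigma^2)$ density. For $\rho>0$, $\alpha=1/(1+\rho)$ and a law $P$ on $[-1,1]$, put

$$\Gamma(\rho,P)=\int\Big(\int W(y|x)^\alpha\,dP(x)\Big)^{1+\rho}dy,\qquad \mathsf C_\alpha=-\frac1\rho\ln\min_P\Gamma(\rho,P).$$

Thus $-\ln\Gamma$ is Gallager's function and $\mathsf C_\alpha$ is the Rényi capacity of order $\alpha$. It increases to the Shannon capacity $\mathsf C$ as $\alpha\uparrow1$. By dominated convergence, $\Gamma$ is continuous in $\rho$ and $\sigma$, and weakly continuous in $P$.

**Theorem 1:** *Fix $\sigma>0$ and set*

$$h_k^*=\begin{cases}0,&k\le2,\\ \mathsf C_{k/(k+2)},&k\ge3.\end{cases}$$

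*(a) If $0<h_0<h_k^*$, there is a system with $k$ phases and entropy $h\ge h_0$, with $\tau$ and $\Phi$ trigonometric polynomials, whose least squares orbit satisfies*

$$\mathbb E\sum_{t=1}^n|\hat z[t]-z[t]|^2=O(\ln n).$$

*(b) Every system with $k$ phases and entropy $h>h_k^*$ satisfies $\liminf_n\mathcal E_n/n>0$.*

The least squares orbit is the orbit of (1) that minimizes $\sum_t\|Y[t]-\Phi(\hat z[t])\|^2$. Knowledge of the system can be dispensed with, in the competitive spirit of [1].

**Corollary 1:** *Fix $p$ and $0<\sigma_0<\sigma$. There is a randomized estimator, depending only on $p,\sigma_0,\sigma$, with the following property. For every system in which $\tau$ and $\Phi$ are trigonometric polynomials, observed at noise level $\sigma_0$,*

$$\mathbb E\sum_{t=1}^n\|\hat X[t]-x[t]\|^2\le \mathrm{mmse}_n(\sigma)+O(\ln n).$$

*Here $\mathrm{mmse}_n(\sigma)$ is the least total squared error in the signal at noise level $\sigma$ when the system is known. For the systems of Theorem 1(a), the right side is $O(\ln n)$.*

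**Remark 1:** Since $h_k^*\to\mathsf C$, analytic systems can be recovered at entropies arbitrarily close to the Shannon capacity. The strict inequality $h_0<h_k^*$ survives a small increase of $\sigma$. Hence Corollary 1 recovers the signal up to the same threshold when the system is unknown.

**Remark 2:** Recovering the orbit recovers the signal. If $\Phi$ is an embedding, as when the state itself is observed in [2], [3], the two tasks are equivalent. In part (a), we can make $\Phi$ an embedding by appending the sines and cosines of the coordinates of $2\pi\theta$, which the estimator ignores. The construction lets $p\to\infty$ with $d$ fixed, so the loss of entropy is arbitrarily small.

*Proofs of Theorem 1 and Corollary 1:* Write $\theta[t]=\sum_{i\ge0}\omega[t+i]b^{-i-1}$. The *digits* $\omega[t]$ are i.i.d. uniform on $\mathcal A=\{0,\dots,b-1\}^d$ and independent of $s[1]$. Summing a geometric series gives the following locality property.

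**(L)** If two orbits have equal phases at time $t_0$ and equal digits at times $t_0,\dots,a-1$, their states differ by at most $Cb^{t-a}$ for $t_0\le t\le a$. If two orbits have equal digits from time $a$ on, then from that time their $\theta$-coordinates coincide and their phase difference is constant.

A candidate signal that differs from the true one by $v$ has likelihood ratio

$$\Lambda(N,v)=\exp\big((\langle N,v\rangle-\|v\|^2/2)/\sigma^2\big).$$

The letters $C,c$ denote positive constants that may change from line to line.

### A. Proof of Theorem 1(a)

Here $k\ge3$. By continuity, we can choose $\rho\in(2/k,1)$, $\gamma>0$ and a smooth $\psi:\mathbb T\to[-1,1]$ such that the law $P$ of $\psi$ at a uniform point satisfies

$$\Gamma(\rho,P)<e^{-\rho h_0-3\gamma}.\tag{2}$$

Put $\alpha=1/(1+\rho)$. Fix $d>2k$ so large that

$$\tfrac12(d-2k)(d-2k+1)>2d+k,\qquad 4kh_0/d\le\gamma.\tag{3}$$

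Let $b$ be a large odd integer, $p=\lfloor d\ln b/h_0\rfloor$ and $q=p-2k$. In this subsection, constants are independent of $n$, and only those written $C_b$ depend on $b$. We have $h\ge h_0$, $b^d\le Ce^{h_0q}$ and $b^{4k}\le Ce^{\gamma q}$. The observable is

$$\Phi(\theta,s)=\big(\Psi(\theta),\cos2\pi s_1,\sin2\pi s_1,\dots,\cos2\pi s_k,\sin2\pi s_k\big).$$

We first construct $\Psi:\mathbb T^d\to[-1,1]^q$ and then $\tau$.

Let $\mathcal J=\{-(b-1)/2,\dots,(b-1)/2\}^d$. For $\omega\in\mathcal A$, $j\in\mathcal J$ and $N\in\mathbb R^q$, define

$$U_j(\omega,N)=\sup\Lambda\big(N,\Psi(\theta+e)-\Psi(\theta)\big)^\alpha,$$

where $\theta$ ranges over $(\omega+[0,1]^d)/b$ and $e$ over $(j+[-\frac12,\frac12]^d)/b$.

**Lemma 1:** *There is a trigonometric polynomial $\Psi$, with Lipschitz constant at most $Cb$ in the maximum norm, such that for independent uniform $\omega$ and Gaussian noise $N$,*

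$$\mathbb E\Big(\sum_{j\ne0}U_j\Big)^\rho\le Ce^{-3\gamma q},\qquad \mathbb E\,U_0^\rho\le Ce^{\gamma q}.$$

*Proof:* Fix a smooth $\chi\ge0$ that equals $1$ on $[-\frac12,\frac12]^d$ and is supported in $(-1,1)^d$. For $i\le q$, let

$$\tilde\Psi_i(\theta)=\psi\Big(\sum_{\nu\in\mathbb Z^d}\zeta_{i,\nu}\,\chi(4b\theta-\nu)\Big),$$

where the $\zeta_{i,\nu}$ are independent uniform variables on $[0,1]$, indexed by $\nu$ modulo $4b$.

At each point one of the cutoffs equals $1$, so $\tilde\Psi_i(\theta)$ has law $P$. Two points at distance at least $1/(2b)$ use disjoint sets of variables, so their values are independent. Every realization is $Cb$-Lipschitz. Let $\Psi$ be a Fejér mean of $\tilde\Psi$ within uniform distance $\eta$ of it. The range and Lipschitz bounds are preserved.

Write $\theta=(\omega+u)/b$ and $e=(j+v)/b$. Replace $\Psi$ by $\tilde\Psi$, and round $(u,v)$ to a finite grid in its domain. For a sufficiently fine grid, independent of $b$, each coordinate of the signal difference changes by at most $3\eta$. Hence $\Lambda^\alpha$ changes by a factor at most $\prod_i\kappa(N_i)$, where $\kappa(y)=\exp(3\eta(|y|+2)/\sigma^2)$. Since $y\mapsto y^\rho$ is subadditive, it suffices to treat one grid point.

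For $j\ne0$ we have $|e|\ge1/(2b)$. Condition on $\omega$, $N$ and $\tilde\Psi(\theta)$, and apply Jensen's inequality to the remaining randomness of the code. Averaged over codes, the first quantity in the lemma is then at most

$$Cb^{d\rho}\left\{\mathbb E\Big[\kappa(N_1)\Big(\int\Lambda(N_1,x'-X)^\alpha dP(x')\Big)^\rho\Big]\right\}^q,\qquad X\sim P.$$

As $\eta\to0$, the expression in braces tends to $\Gamma(\rho,P)$, because $1-\alpha\rho=\alpha$. By (2), some realization satisfies the first bound when $\eta$ is small.

For the second bound, fix any realization. Since $\mathbb E\Lambda=1$, Hölder's inequality gives $\mathbb E[\kappa\Lambda^{\alpha\rho}]\le(\mathbb E\kappa^{1/\alpha})^\alpha\le e^\gamma$ in each coordinate, for small $\eta$. □

The next lemma shows that an error leaves a well-spread phase offset, whatever preceded it.

**Lemma 2:** *There is a trigonometric polynomial $\tau:\mathbb T^d\to\mathbb R^k$ such that the following holds for all large $b$. Fix $a\ge1$, digits $\omega[1],\dots,\omega[a]$, and $e[1],\dots,e[a]\in\mathbb T^d$ with $|e[a]|\ge1/(2b)$. Regard $\theta[1],\dots,\theta[a]$ as affine functions of $y=\theta[a+1]$, and put*

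$$G(y)=\sum_{t\le a}\big(\tau(\theta[t]+e[t])-\tau(\theta[t])\big).$$

*If $y$ is uniform on $[0,1]^d$, then $G(y)$ modulo $1$ has density at most $Cb^{4k}$.*

*Proof:* Put $r=2k+1$. For Euclidean unit vectors $v\in\mathbb R^d$ and $\xi\in\mathbb R^k$, and for $\lambda\ge0$ with $\lambda v\in[-\frac12,\frac12]^d$, consider the symmetric matrix

$$H_\tau(\theta,\lambda,v,\xi)=\lambda^{-1}\big(D^2(\xi\cdot\tau)(\theta+\lambda v)-D^2(\xi\cdot\tau)(\theta)\big),$$

extended smoothly to $\lambda=0$. The parameters form a compact subset of a manifold of dimension $2d+k-1$.

At each parameter, the linear map $\tau\mapsto H_\tau$ is onto the symmetric matrices. For $\lambda>0$ we can prescribe Hessians at two distinct points, and for $\lambda=0$ we can prescribe a third derivative. By approximation and compactness, the map remains onto on a single finite-dimensional space of trigonometric polynomials, throughout a neighborhood of the parameter set.

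The symmetric matrices of rank $i\le2k$ form a manifold of codimension $(d-i)(d-i+1)/2$. By (3) and the parametric transversality theorem, $H_\tau$ misses all these manifolds for almost every $\tau$ in that space. Fix such a $\tau$. By compactness, $H_\tau$ always has $r$ eigenvalues of modulus at least $c$.

For a unit vector $\xi$, let $g(y)=b^2|e[a]|^{-1}\xi\cdot G(y)$, defined on $[-1,2]^d$ by the same affine formulas. The slope of $\theta[t]$ in $y$ is $b^{t-a-1}$. The terms with $t<a$ therefore contribute $O(b^3b^{-4})$ to $D^2g$, and the contribution of the term $t=a$ varies by $O(1/b)$. Thus

$$D^2g=H_0+O(1/b),$$

where the constant matrix $H_0$ has $r$ eigenvalues of modulus at least $c$. Derivatives of $g$ of each order at least two are uniformly bounded.

Let $\mathcal V$ be the span of the corresponding $r$ eigenvectors. Translate $\chi$ so that it equals $1$ on $[0,1]^d$. On any slice parallel to $\mathcal V$,

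$$\Big|\int\chi e^{iug}\Big|^2=\int_{\mathcal V}\int\chi(y+v)\chi(y)\,e^{iu(g(y+v)-g(y))}\,dy\,dv.$$

For large $b$, the function $(g(y+v)-g(y))/\|v\|$ has derivative at least $c/2$ in the direction of $H_0v\in\mathcal V$, and its higher derivatives are bounded. Integrating by parts $r+1$ times bounds the inner integral by $C(1+|u|\|v\|)^{-r-1}$. Integrating over $v$, taking the square root and integrating over slices gives $|\int\chi e^{iug}|\le C|u|^{-r/2}$.

Hence the image of $\chi(y)\,dy$ under $G$ has Fourier coefficient at most $C(b^3/\|\nu\|)^{k+1/2}$ at each nonzero $\nu\in\mathbb Z^k$. These coefficients sum to at most $Cb^{4k}$. □

We now analyze least squares. Describe a candidate orbit by its differences $e[t]\in[-\frac12,\frac12]^d$ and $\Delta[t]\in\mathbb T^k$ from the true $\theta[t]$ and $s[t]$. Since $b$ is odd, we can write

$$e[t]=(j[t]+e[t+1])/b,\qquad j[t]\in\mathcal J.$$

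The candidate is specified by $j[1],\dots,j[n]$ and the boundary data $(e[n+1],\Delta[1])$. Put

$$S=\{t\le n:j[t]\ne0\},\qquad D=\#S+\sum_{t\le n}|\Delta[t]|^2.$$

If $t+i$ is the first element of $S\cup\{n+1\}$ at or after $t$, then $|e[t]|\le b^{-i}/2$. The total squared state error is therefore at most $C(1+D)$.

Rounding the boundary data to a grid of mesh $1/n$ moves each state by at most $C/n$. This changes $D$ by at most $C$ and $\ln\Lambda$ by at most $C_b(1+\|N\|_1/n)$. The least squares orbit has $\Lambda\ge1$. So, for fixed $\beta>0$, its value of $D$ satisfies

$$\beta\,\mathbb ED\le C_b+\mathbb E\ln Z\le C_b+\rho^{-1}\ln\mathbb EZ^\rho,\qquad Z=\sum_{\text{grid}}\ \sum_{j[1],\dots,j[n]}e^{\beta D}\Lambda^\alpha.\tag{4}$$

We have $\mathbb E\Lambda(N,v)^\alpha=\exp(-\alpha(1-\alpha)\|v\|^2/(2\sigma^2))$. Choose $\beta$, independent of $b$, so that the last $2k$ coordinates at time $t$ contribute a factor with mean at most $e^{-2\beta|\Delta[t]|^2}$.

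Fix a grid point and $S=\{a_1<\dots<a_m\}$, and let $Z_S$ be the corresponding part of $Z$. Put $a_{m+1}=n+1$ and $T_i=a_{i+1}-a_i$. Call $t\le n$ *marked* if $t\in S$ or $t+1\in S\cup\{n+1\}$. We claim that, for every sequence $j$ with support $S$,

$$\mathbb E\Big[e^{-\beta\sum_t|\Delta[t]|^2}\ \Big|\ \text{digits at marked times}\Big]\le\prod_{i=1}^mCb^{4k}T_i^{-k/2}.\tag{5}$$

Gaps with $T_i\le3$ are absorbed in $C$. Consider $a=a_i$ with $T=T_i\ge4$. The times $a+1,\dots,a+T-2$ are unmarked. Form $y$ from $\theta[a+1]$ by replacing all digits after time $a+T-2$ with fresh uniform digits.

The function $G$ is $C$-Lipschitz, and $e[t]$ is geometrically small inside the gap. Hence

$$\Delta[t]=\Delta[1]+G(y)+O(b^{-T/2}),\qquad a<t\le a+T/2.$$

These times contribute a factor at most $C\exp(-\beta T|\Delta[1]+G(y)|^2/6)$. This bound involves no true digit after time $a+T-2$. Given the digits up to time $a$ and the marked digits, its mean is at most $Cb^{4k}T^{-k/2}$ by Lemma 2. Integrating the gaps from last to first proves (5).

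Let $N'[t]$ denote the first $q$ noise coordinates. At a marked time, the $\Psi$-part of $\Lambda^\alpha$ is at most $U_{j[t]}(\omega[t],N'[t])$. At an unmarked time that lies $i\ge2$ steps before the next element of $S\cup\{n+1\}$, it is at most $\exp(Cb^{1-i}\|N'[t]\|_1)$. These bounds are independent across time. There are at most $m+1$ marked times outside $S$, and at most $m+1$ runs of unmarked times. The product over one run has $\rho$-th moment at most $e^{Cq/b}\le C$.

Condition on $N'$ and the marked digits. Jensen's inequality, (5) and Lemma 1 give

$$\mathbb EZ_S^\rho\le C_b\prod_{i=1}^mCe^{-3\gamma q}e^{\gamma q}b^{4k\rho}T_i^{-k\rho/2}\le C_b\prod_{i=1}^mCe^{-\gamma q}T_i^{-k\rho/2}.$$

The gaps determine $S$. Since $k\rho/2>1$, we can fix $b$ so large that $Ce^{-\gamma q}\sum_{T\ge1}T^{-k\rho/2}\le\frac12$. Summing over $S$ and the grid gives $\mathbb EZ^\rho\le C_b\,n^{d+k}$. Part (a) now follows from (4). □

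### B. A necessary condition for recovery

From now on, constants may depend on the system and on $\sigma$. Let $T\ge4$, $R\ge1$ and $m=\lceil\log_bT\rceil$.

For $w\in\mathcal A^T$, let $z^w$ be the orbit obtained by replacing the first $T$ true digits with $w$ and keeping $s[1]$. Let $\Lambda_w$ be its likelihood ratio over times $1,\dots,T$. Call $w$ *neutral* if its first $m$ digits are the true ones and

$$|s^w[T+1]-s[T+1]|\le R/\sqrt T.$$

Define

$$F(T,R)=\mathbb E\ln\sum_{w\text{ neutral}}\Lambda_w.$$

The true word is neutral, so the logarithm is always nonnegative.

**Lemma 3:** *If $\liminf\mathcal E_n/n=0$, then $F(T,R)\le C+k\ln R$ for all $T$ and $R$.*

*Proof:* Guess $\omega[t]$ from the leading digit of $\hat\theta[t]$. An error requires that $|\hat\theta[t]-\theta[t]|\ge\delta$ or that $\theta[t]$ lie within $\delta$ of a digit boundary. The latter event has probability $O(\delta)$. So the average digit error tends to zero along a subsequence. By Fano's inequality, $I_n=I(z[1];Y[1],\dots,Y[n])$ satisfies

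$$\limsup_n I_n/n\ge d\ln b.\tag{6}$$

On the other hand, the variational formula for mutual information gives $I_n\le-\mathbb E\ln\int\Lambda\,d\pi$ for every prior $\pi$ on candidate signals. Take $n=BT$. Let $\pi$ run (1) from a uniform state, but add an independent phase jump at the start of each later block of length $T$. Each jump is uniform on the cube of half-side $(R+C_1)/\sqrt T$.

Define neutral words in each block relative to the true state at its start. Restrict the integral to candidates that satisfy three conditions:

- The word $w_i$ in block $i$ is neutral.
- The $m$ digits after time $n$ are the true ones.
- The phase at the start of block $i$ is the true phase plus $u_i$, where $|u_i|\le T^{-1/2}$.

By (L), such a candidate follows $z^{w_i}$ in block $i$, shifted in phase by $u_i$, up to an error $Cb^{-m}\le C/T$. All the required jumps are therefore allowed if $C_1$ is large. For each choice of the words, the restricted prior dominates

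$$b^{-d(n+m)}\,T^{-k/2}(R+C_1)^{-kB}$$

times the law under which the $u_i$ and the remaining digits are independent and uniform.

Since $\Phi$ is $C^2$, each sample in block $i$ equals the corresponding sample of $z^{w_i}$, plus a term linear in $u_i$, plus $O(1/T)$. The linear term has mean zero and total squared norm at most $C$. Averaged over the $u_i$, the log-likelihood ratio of block $i$ is thus at least

$$\ln\Lambda_{w_i}-C(1+\|N^{(i)}\|_1/T),$$

where $N^{(i)}$ is the noise in that block. This holds uniformly in the words.

Apply Jensen's inequality to the $u_i$, and then sum over the words. The sum factors over blocks, so

$$I_{BT}\le BT\,d\ln b-B\big(F(T,R)-C-k\ln R\big)+O(1)\qquad(B\to\infty).$$

Since $I_n$ is nondecreasing, comparison with (6) proves the lemma. □

### C. Proof of Theorem 1(b) for $k\ge3$

Let $\rho=2/k$ and $\alpha=k/(k+2)$, and suppose that $h>\mathsf C_\alpha$. For a large integer $L$, put

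$$\varepsilon=\rho p(h-\mathsf C_\alpha)/5,\qquad J=\lceil\rho ph/\varepsilon\rceil,\qquad T_j=\lceil e^{j\varepsilon L}\rceil,\qquad A=T_1.$$

**Lemma 4:** *For large $L$, every code $\mathbf c:\mathcal A^L\to[-1,1]^{pL}$ can be assigned a type $j\in\{1,\dots,J\}$ with the following property. Partition $\mathcal A^L$ into at most $\lceil\sqrt{T_j}\rceil^k$ classes, and let $v$ be uniform and independent of the noise. With probability at least $A/T_j$, the class of $v$ contains $A$ words $v'$ with $\Lambda(N,\mathbf c(v')-\mathbf c(v))\ge1$.*

*Proof:* We first recall why the minimum of $\Gamma$ is multiplicative [10]. Let $P_*$ attain the minimum $\Gamma_*$, and put $g_*(y)=\int W(y|x)^\alpha dP_*(x)$. First-order optimality gives $\int W(y|x)^\alpha g_*(y)^\rho dy\ge\Gamma_*$ for every $x$. For any input law on $[-1,1]^l$, let $g$ be the corresponding average of the $\alpha$-th power of the product density. By Hölder's inequality,

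$$\Gamma_*^l\le\int g\,(g_*^{\otimes l})^\rho\le\Big(\int g^{1+\rho}\Big)^\alpha\,\Gamma_*^{l(1-\alpha)}.$$

Hence $\int g^{1+\rho}\ge\Gamma_*^l$.

Let $M=e^{pLh}$ be the number of words. For each output $y$, order the values $W(y|\mathbf c(v))/M$ as $f_1(y)\ge\dots\ge f_M(y)$, and put $P_i=\int f_i$. As in [9], Hölder's inequality and the preceding bound give

$$(1+\ln M)^\rho\sum_ii^\rho P_i\ \ge\ \int\Big(\sum_if_i^\alpha\Big)^{1+\rho}\ \ge\ M^\rho\,\Gamma_*^{pL}=e^{5\varepsilon L}.$$

For large $L$, some $i$ therefore satisfies $i^{1+\rho}P_i\ge e^{4\varepsilon L}$. Take the least such $i$. Since $iP_i\le1$, we have $i^\rho\ge e^{4\varepsilon L}$. Define $j$ by

$$e^{(j+1)\varepsilon L}\le i^\rho<e^{(j+2)\varepsilon L}.$$

Then $1\le j\le J$. Because $\rho<1$, we also have $A\lceil\sqrt{T_j}\rceil^k\le i/2$ for large $L$.

Consequently, at least half of the $i$ most likely words are preceded by $A$ words of their own class. The required probability is at least $iP_i/2\ge e^{2\varepsilon L}/(2T_j)\ge A/T_j$. □

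Put $g=\lceil\log_bT_J\rceil=O(L)$. Divide time into *frames*, each consisting of a guard of $g$ digits, a middle of $L$ digits and another guard of $g$ digits.

For a given frame, let $\bar s$ be the phase at its start, computed from $s[1]$ with all digits from its middle onward set to zero. For $v\in\mathcal A^L$, run (1) from $\bar s$ with the digits of the first guard, then $v$, then the second guard, then zeros. Let $\mathbf c(v)$ be the signal during the middle and $\phi(v)$ the phase just after it.

The code $\mathbf c$ has the same law in every frame, because $\bar s$ is uniform and independent of the digits. Some type $j$ therefore has probability at least $1/J$. Fix $T=T_j$. Partition $\mathbb T^k$ into $\lceil\sqrt T\rceil^k$ equal cubes, and classify words $v$ by the cube that contains $\phi(v)$. Say that a frame has a *burst* if the event of Lemma 4 occurs for its true middle word and the noise during its middle.

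There are $n_f\ge cT/L$ complete frames among times $1,\dots,T$. With probability at least $1/(2J)$, at least $n_f/(2J)$ of them have type $j$.

Condition on $s[1]$, the digits and noise of earlier frames, and the guards of the current frame. This determines the earlier bursts and the current code and partition. The current middle word and noise remain independent of these data. So a frame of type $j$ has a burst with conditional probability at least $A/T$. For large $L$,

$$\Pr(\text{some burst})\ge\frac1{2J}-\Big(1-\frac AT\Big)^{n_f/(2J)}\ge\frac1{3J}.\tag{7}$$

Suppose that a burst occurs, and replace that frame's middle with one of the $A$ words. By (L), the resulting orbit $z^w$ has three properties:

- Before the middle, its difference from the true orbit decays geometrically backward in time.
- During the middle, its signal difference is $\mathbf c(v')-\mathbf c(v)$, up to $O(1/T)$ per sample.
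- After the middle, it differs from the true orbit only by a constant phase offset of size at most $2/\sqrt T$.

In particular, $w$ is neutral with $R=2$. Expanding $\Phi$ to first order in the final offset shows that $\ln\Lambda_w\ge-\Xi$, where

$$\Xi=C\Big(1+\max_{t\le T}|N[t]|+\frac{\|N\|_1}T+\frac1{\sqrt T}\max_{a\le T}\Big\|\sum_{t=a}^TD_s\Phi(z[t])^{\mathsf T}N[t]\Big\|\Big).$$

The Gaussian maximal inequality and Doob's inequality give $\mathbb E\Xi\le C\sqrt{\ln T}\le C\sqrt L$. Together with (7), this yields

$$F(T,2)\ge\frac{\varepsilon L}{3J}-C\sqrt L\longrightarrow\infty.$$

Lemma 3 now implies $\liminf\mathcal E_n/n>0$. □

### D. Proof of Theorem 1(b) for $k\le2$

In this case we find many neutral words without using noise bursts.

Given words $w,w'$ of length $\ell$, pad them with zeros and run (1) from equal phases. Let $\Delta_t$ be the phase difference after $t$ steps. Call $Q=\Delta_\ell$ the *charge* of the pair. Its *energy* is the Hamming distance plus $\sum_{t\le\ell}|\Delta_t|^2+\ell|Q|^2$. Interchanging the words negates the charge.

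Suppose that the words agree outside their middle third. By (L), substituting $w'$ for an occurrence of $w$ in any digit sequence changes the phases by $0$ before it, by $\Delta_t$ inside it, and by $Q$ after it, up to an error $Cb^{-\ell/3}$. For several disjoint substitutions, these changes and errors add.

An *$(\ell,K)$-swap*, where $3\mid\ell$ and $K\ge1$, is an exchangeable pair of uniform words of length $\ell$ with three properties. The words agree outside the middle third, they differ with probability at least $\frac12$, and their energy is always at most $K$. Resampling the middle third gives an $(\ell,C\ell)$-swap.

Given an $(\ell,K)$-swap with $\ell$ large, put

$$r=\sqrt{K/\ell},\qquad J=\lfloor\ell/10\rfloor,\qquad M=4^J,\qquad T=2\ell M.$$

Then $\lceil\log_bT\rceil\le\ell/3$, so the errors above are $O(1/T)$.

A *cell* is a concatenation of two independent copies of the swap. It is *active* if the words differ in both copies, and its charge is $\bar Q=Q_1+Q_2$. To *switch* a cell is to replace the first word by the second in both copies.

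Since $k\le2$, the ball of radius $r$ can be split into at most $9\delta^{-2}$ sets of diameter at most $\delta r$, for $0<\delta\le1$. On the event that the words differ, $Q_1$ and $-Q_2$ have the same law. The Cauchy–Schwarz inequality therefore gives

$$\Pr(\text{active},\ |\bar Q|\le\delta r)\ge\delta^2/36.\tag{8}$$

*Step 1: reducing the energy.* Place $M$ independent cells in a row. Switch the first active cell with $|\bar Q|\le6r/\sqrt M$, if there is one. By (8), such a cell exists with probability at least $1-e^{-1}$. Pad both resulting words with the same $T$ uniform digits on the left and the same $T$ uniform digits on the right.

The selection rule is unchanged when the words of a cell are interchanged, so the new pair is exchangeable. Its energy is at most $C(K+Tr^2/M)\le CK$. We obtain a $(3T,CK)$-swap, with $C$ independent of $\ell$ and $K$.

Apply this twice to an $(\ell_0,C\ell_0)$-swap and let $\ell_0\to\infty$. This produces $(\ell,K)$-swaps with $\ell$ arbitrarily large and

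$$K\le C\ln\ln\ell.\tag{9}$$

*Step 2: counting neutral pairs.* Take a swap that satisfies (9), with its own $r,J,M,T$. Using auxiliary randomness, we give some outcomes of a cell a *label*.

By (8), we can choose disjoint events $B_J,\dots,B_1$, in that order, with

$$B_j\subset\{\text{active},\ |\bar Q|\le2^{-j}r\},\qquad\Pr(B_j)=4^{-j}/72.$$

Split $B_j$ into at most $9\cdot4^{J-j}$ parts, on each of which the charge ranges over a set of diameter at most $2^{-J}r$. Cut each part into pieces of probability $\pi_0=1/(720M)$, discarding a remainder of probability less than $\pi_0$. At least $4^{J-j}$ pieces remain. Keep exactly that many as the labels of level $j$.

Realize the first $T$ true digits as the first words of $M$ independent cells, with all auxiliary randomness independent of the noise. Label odd-numbered cells by the rule above. Label even-numbered cells by applying the rule after interchanging their words.

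A *match* is a pair of cells $i<i'$ of opposite parity that have the same label, of some level $j$ with $i'-i<4^j$. For a match,

$$|\bar Q_i|\le2^{-j}r,\qquad|\bar Q_i+\bar Q_{i'}|\le2^{-J}r.\tag{10}$$

Two cells at odd distance $u<M$ match with probability at least $M\pi_0^2/(4u)$, as the least $j$ with $4^j>u$ shows. The expected number $\mu$ of matches thus satisfies

$$\mu\ge\sum_{u\text{ odd},\,u\le M/2}\frac M2\cdot\frac{M\pi_0^2}{4u}\ge c\ell.$$

Disjoint pairs are independent. Given one match, the expected number of other matches that meet it is at most $M\pi_0\le1$. The variance of the number of matches is therefore at most $2\mu$. By Chebyshev's inequality, for large $\ell$ there are at least $\mu/2$ matches with probability at least $\frac12$.

Switching both cells of a match gives a word $w$. Distinct matches give distinct words, because the cells are active. By (10), the squared phase error summed between the two cells is at most $C\ell4^j\cdot4^{-j}r^2+C\le CK$. After the second cell it is at most $CT4^{-J}r^2+C\le CK$. The remaining phase errors and all errors in $\theta$ also total at most $CK$.

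Hence $w$ is neutral with $R=C\sqrt K$, and the mean of $\ln\Lambda_w$ over the noise is at least $-CK$. Jensen's inequality over the matches gives

$$F(T,C\sqrt K)\ge\tfrac12\ln(\mu/2)-CK\ge\tfrac12\ln\ell-C\ln\ln\ell.$$

By (9), this exceeds the bound of Lemma 3 for large $\ell$. The proof of Theorem 1 is complete. □

### E. Proof of Corollary 1

Define a prior $\pi$ on signals as follows. Give positive probability to every choice of $b,d,k$ and polynomial degree. Draw the coefficients of $\tau$ and $\Phi$ as independent standard Gaussians. Start from a uniform state and clip the signal to $[-1,1]^p$.

With prior probability at least $cn^{-C}$, the discrete parameters are correct and every coefficient is within $n^{-2}$ of its true value. For the same initial state, each of the first $n$ signal vectors then changes by at most $C/n$. By convexity of relative entropy, the divergence $D_n$ of the true law of the observations from their law under $\pi$ is $O(\ln n)$.

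For noise variance $1/u$, let $m_\pi(u)$ be the total mean squared error of the posterior mean under $\pi$, and let $m(u)$ be that of the true posterior mean. Verdú's mismatched estimation identity [14] states that

$$2D_n=\int_0^{\sigma_0^{-2}}\big(m_\pi(u)-m(u)\big)\,du.$$

The integrand is nonnegative.

Our estimator draws $u$ uniformly from $[\sigma^{-2},\sigma_0^{-2}]$, adds independent Gaussian noise to raise the variance to $1/u$, and outputs the posterior mean under $\pi$. Since $m$ is nonincreasing, its error is at most

$$\mathrm{mmse}_n(\sigma)+\frac{2D_n}{\sigma_0^{-2}-\sigma^{-2}}.\qquad\square$$

## III. Example and Conclusion

The threshold takes a simple form in strong noise. Jensen's inequality with respect to $W(\cdot|0)$ gives $\Gamma(\rho,P)\ge e^{-(1-\alpha)/(2\sigma^2)}$ for every $P$. Equiprobable inputs $\pm1$ give

$$\Gamma(\rho,P)=e^{-1/(2\sigma^2)}\,\mathbb E\big[\cosh^{1/\alpha}(\alpha X/\sigma)\big],\qquad X\sim\mathcal N(0,1).$$

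Hence, for $k\ge3$,

$$h_k^*=\frac k{k+2}\cdot\frac1{2\sigma^2}+O(\sigma^{-4}),$$

while $\mathsf C\sim1/(2\sigma^2)$. In this limit, three phases permit recovery up to 60% of the Shannon capacity, eight up to 80%, and eighteen up to 90%. With two phases, recovery is impossible at every noise level.

We have determined how much entropy a system of the form (1) can have while its clean orbit remains recoverable from Gaussian noise. The result concerns the best system with a given number of phases, and $d$ and $p$ in our construction grow as the entropy approaches the threshold. We have not settled the boundary case $h=h_k^*$ for $k\ge3$, nor the threshold for general smooth maps with neutral directions. Computing the estimators efficiently is also open.
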